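\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Locality of Optimal Mechanism Design\\ for an Additive Bidder with Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daskalakis, Deckelbaum and Tzamos proved that optimal multi-item mechanism design is \#P-hard by solving a relaxation in which the bidder may lie about only one item. We ask how far such a relaxation can be from the true optimum when she may lie about $k$ items. In their setting, a single additive bidder with independent two-point values, we show that the worst-case relative error is $k^{-1+o(1)}$, however many items there are. If all items take their high value with the same probability, the worst-case error is between $\Omega(1/k)$ and $O(\log^{3/2}k/k)$. For independent values with arbitrary finite supports we show that the error still tends to zero uniformly in the number of items and in the distributions, although our rate is then very slow. As far as we know, the best previous bound was a constant factor.

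The sharp exponent comes from viewing the seller's loss as a symmetric convex--concave function of the parameters of the items. Its gradient defines a monotone vector field in the plane, and this lets us make similar items identical at a second-order cost.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a seller offers $n$ items to one additive bidder and knows only the distribution of her values. The revenue-optimal mechanism solves a linear program with an incentive constraint for every ordered pair of types. With one item, the constraints between adjacent values imply all the others, a fact that underlies Myerson's solution~\cite{Myerson}. With several items this fails, and a basic difficulty is that we do not know which constraints matter.

Daskalakis, Deckelbaum and Tzamos~\cite{DDT} met this difficulty for independent two-point values. They kept only the incentive constraints between types that differ in one item, and read the dual program as a minimum-cost flow on the Boolean lattice. They showed that nothing is lost when the solution is monotone and supermodular, which covers enough instances to prove \#P-hardness.

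These constraints are the first level of a hierarchy. Let $\Rev_k$ be the optimal revenue when the mechanism only has to deter lies about at most $k$ items. Then $\Rev_1\ge\Rev_2\ge\dots\ge\Rev_n=\Rev$, the true optimum. How fast does this sequence converge? Two random types may differ in $\Omega(n)$ items, so one might expect to need $k$ growing with $n$. We show that a constant $k$ suffices, and we determine the exponent of convergence.

\begin{theorem}\label{thm:main}
Consider a single additive bidder with independent two-point values for any number of items.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $C_\epsilon$ such that $\Rev_k\le(1+C_\epsilon k^{\epsilon-1})\Rev$ for all instances and all $k\ge1$.
\item[(b)] If all items take their high value with the same probability, as in the hard instances of~\cite{DDT}, then $\Rev_k\le(1+O(\log^{3/2}k/k))\Rev$ for all $k\ge2$.
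\item[(c)] There is $c>0$ such that for every $k\ge1$ some instance, with all probabilities equal to $1/2$, has $\Rev_k\ge(1+c/k)\Rev$.
\end{enumerate}
\end{theorem}

Thus lies about many items at once have little effect on the optimal revenue, but no fixed level of the hierarchy is exact. There is also a dual reading. Upper bounds on revenue are commonly proved by exhibiting a flow between types~\cite{DDT,CDW}. By linear programming duality, $\Rev_k$ is the best bound obtainable from flows whose edges change at most $k$ values. So in the two-point setting, edges of length $\delta^{-1+o(1)}$ are sufficient, and in the worst case necessary, to certify the optimum within a factor $1+\delta$.

\subsection{The Local Mechanism Design Problem}

The bidder's values $X_1,\dots,X_n$ are independent, nonnegative and finitely supported. A \emph{type} is a point of the product of the supports. A mechanism assigns to each type $x$ allocation probabilities $q(x)\in[0,1]^n$ and a price $\tau(x)\in\R$. Write $u(x)=x\cdot q(x)-\tau(x)$.

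\begin{definition}
A mechanism is \emph{$k$-local} if $u\ge0$ and $u(y)\ge y\cdot q(x)-\tau(x)$ for all types $x,y$ that differ in at most $k$ coordinates. $\Rev_k$ is the maximum of $\E\,\tau(X)$ over $k$-local mechanisms, and $\Rev=\Rev_n$.
\end{definition}

\subsection{Techniques}

A $k$-local mechanism can be far from truthful. For example, the bidder's utility may rise with her number of high values and then level off. A type on the rising part can be sold all her low-valued items, because the types who would envy that offer are too far away to claim it. This is the source of our lower bound.

For the upper bound we modify the instance before modifying the mechanism. If the items fall into few classes of identical items, an optimal $k$-local mechanism can be taken to depend only on the number of high values in each class. Two typical count vectors are then within distance $k$, so the mechanism is already truthful among typical types. The task is to make items identical cheaply.

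The critical case has a little more than $k$ items, each worth about $1/k$. We show that perturbing their parameters by a relative amount $\eta$ costs about $\eta/\sqrt k$, so we can afford $\eta\approx k^{-1/2}$. A grid of this mesh has about $k$ cells in two dimensions, which is just enough for part~(b). But a general item has three parameters, and grid rounding then gives only the exponent $5/6$. We reach the exponent $1$ by rounding two of the parameters with second-order accuracy. The steps are as follows.

\begin{itemize}
\item In Section~\ref{sec:LP} we write a linear program for the seller's loss, prove that its value is stable and convex--concave, and treat instances with few distinct items.
\item In Section~\ref{sec:merge} we prove a rounding lemma for symmetric convex--concave functions. It moves planar points to about $R$ locations with error about $1/R$, where a grid gives $1/\sqrt R$.
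\item In Section~\ref{sec:proof} we combine these tools and prove the lower bound.
\end{itemize}

\subsection{Related Work}

Carroll~\cite{Carroll} and Archer and Kleinberg~\cite{AK} show that local incentive constraints imply global ones on convex type spaces. There a local lie is a small perturbation in any direction. Restrictions on the available lies are also studied as partial verification~\cite{GL,CESY}. In our setting the local constraints do not imply the global ones, and we compare optimal values rather than feasible sets.

The flow of Cai, Devanur and Weinberg~\cite{CDW} only joins types that differ in one value, so their analysis gives $\Rev_1=O(\Rev)$. We know of no earlier bound that tends to $1$ with $k$. Exact solutions are known for special families, including the family in~\cite{DDT}, identically distributed two-point values~\cite{CMPY}, and instances where it is optimal to sell each item at its top value~\cite{Mikami}. The reduction to symmetric mechanisms is due to Daskalakis and Weinberg~\cite{DW}.

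Lin, Shi and Xie~\cite{LSX} recently proved that menus of linear size are nearly optimal for independent values. Their theorem starts from a fully truthful mechanism and does not bound $\Rev_k$. Our Section~\ref{sec:beyond}, however, follows their construction: it uses a gap between low and high values, groups of similar rare items, and a size-biased representative of each group. It also uses the idea of selling leftover allocation probability at very high prices, from~\cite{KMSSW,LSX}. The proof of Theorem~\ref{thm:main} does not use these ideas.

\subsection{Further Results and Discussion}

Convergence does not depend on having two values per item.

\begin{theorem}\label{thm:general}
For every $\epsilon>0$ there is $k=k(\epsilon)$ such that $\Rev_k\le(1+\epsilon)\Rev$ for a single additive bidder with any number of independent, finitely supported values.
\end{theorem}

Our $k(\epsilon)$ is a tower of exponentials of height $O(\epsilon^{-2})$. Neither theorem gives an efficient algorithm, since every level of the hierarchy has exponentially many variables.

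Independence is needed in both theorems, even if the constraints are imposed on the whole cube $\{\zeta,1\}^n$. Let all values be $1$ with probability $\zeta$, and let all be $\zeta$ otherwise. Then $\Rev=\zeta n$. Give every item to the all-low type, give every other type exactly her high items, and leave utility $(1-\zeta)\min\{s,k\}$ to a type with $s$ high values. This mechanism is $k$-local and earns at least $(2-\zeta)\zeta n-\zeta k$. For each fixed $k$ the ratio therefore approaches $2$.

\section{Preliminaries}

Let $W=\sum_i\E X_i$. The seller's \emph{loss} is $\Delta_k=W-\Rev_k$, and $\Delta=W-\Rev\ge\Delta_k$. We write $x(S)=\sum_{i\in S}x_i$ and $x^+=\max\{x,0\}$.

For two-point values we use the notation of~\cite{DDT}. An instance is $I=(a_i,d_i,p_i)_{i\le n}$, and item $i$ is worth $a_i+d_i$ with probability $p_i$ and $a_i$ otherwise. We allow $a_i$ or $d_i$ to vanish. A type is the set $S$ of high items. Selling separately earns $\sum_i\max\{a_i,p_i(a_i+d_i)\}\ge W/2$. For the upper bounds in Theorem~\ref{thm:main} it is therefore enough to bound $(\Delta-\Delta_k)/W$.

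A \emph{menu} is a finite set of allocation--price pairs, whose prices may be negative. A vector $y\ge0$ is a \emph{customer at price $\phi$} if some option of price $\phi$ maximizes her utility in the menu and gives her nonnegative utility. Part (b) below is the standard discounting argument~\cite{BBHM}.

\begin{lemma}\label{lem:menu}
For every menu and every $\epsilon\in(0,1)$ there are truthful, individually rational mechanisms with nonnegative prices such that, whenever $y$ is a customer at price $\phi$,
(a) in the first, $y$ pays at least $\phi^+$, and
(b) in the second, every $y'$ pays at least $(1-\epsilon)\phi^+-\|y-y'\|_1/\epsilon$.
\end{lemma}

\begin{proof}
If the least price is $-c<0$, everyone has utility at least $c$, so we can raise all prices by $c$. Add the free empty option and break ties toward higher prices. This gives (a). Now multiply the prices by $1-\epsilon$. Let $(Q,\phi_1)$ be the choice of $y$ before this discount and $(Q',\phi_1')$ the choice of $y'$ after it, both listed at undiscounted prices. Adding the two optimality conditions gives $\epsilon(\phi_1'-\phi_1)\ge(Q-Q')\cdot(y'-y)\ge-\|y-y'\|_1$.
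\end{proof}

\section{A Linear Program for the Loss}\label{sec:LP}

\subsection{The Program}

In a two-point instance, raising $q_i(S)$ to $1$ for $i\in S$ while keeping $u$ fixed preserves every incentive constraint and does not lower revenue. Assume this has been done. Put $r(S)=d(S)-u(S)$, and for $i\notin S$ let $w_i(S)=1-q_i(S)$ be the probability that $i$ is withheld. Type $T$ does not envy $S$ exactly when
\begin{equation}\label{eq:IC}
r(T)-r(S)\le\sum_{i\in T\setminus S}d_iw_i(S).
\end{equation}
The constraints with $T=S\setminus\{i\}$ make $r$ monotone, so $r(T)\le r(S\cup T)$. Hence $\Delta_k$ is the value of the following program.
\begin{center}
\fbox{\begin{minipage}{13cm}
\[\min\ \E_S\Big[d(S)-r(S)+\sum_{i\notin S}a_iw_i(S)\Big]\]
\centering subject to $r(S)\le d(S)$, \ $0\le w_i(S)\le1$, \ and \eqref{eq:IC} whenever $|T\setminus S|\le k$.
\medskip
\end{minipage}}
\end{center}

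\subsection{Comparing Instances}

Call $p_id_i$, $(1-p_i)d_i$ and $(1-p_i)a_i$ the \emph{sizes} of item $i$. For a vector $s\ge0$, let $sI$ be the instance $(s_ia_i,s_id_i,p_i)_i$.

\begin{lemma}\label{lem:compare}
The following hold for every $k\ge1$.
\begin{enumerate}
\item[(a)] If each size in $I'$ is at most the corresponding size in $I$, then $\Delta_k(I')\le\Delta_k(I)$.
\item[(b)] $\Delta_k((s+s')I)\le\Delta_k(sI)+\Delta_k(s'I)$.
\item[(c)] $\Delta(I)\le(1+\sqrt{2\ln k})\,\sigma+W/k$, where $\sigma^2=\sum_ip_id_i^2$.
\item[(d)] Fix $p$ and write $a_i=\alpha_id_i$ with $d_i>0$. Then $\Delta_k$ is convex in $d$ for fixed $\alpha$, and concave in $\alpha$ for fixed $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\rho_i=d_i'/d_i\le1$, with $0/0=0$. Independently mark each item \emph{kept}, \emph{high} or \emph{low}, with probabilities $\rho_i$, $p_i-\rho_ip_i'$ and $1-p_i-\rho_i(1-p_i')$. These are nonnegative by hypothesis. Let $A$ be the set marked high, and let $\varphi(S)$ consist of $A$ and the kept items of $S$. If $S$ has law $p'$ then $\varphi(S)$ has law $p$. Given a solution $(r,w)$ for $I$, average over the marks:
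\[r'(S)=\E\,[r(\varphi(S))-d(A)],\qquad w_i'(S)=\E\,w_i(\varphi(S)\setminus\{i\}).\]
Then $d'(S)-r'(S)=\E[d(\varphi(S))-r(\varphi(S))]\ge0$, and the expected utility is unchanged. The set $\varphi(T)\setminus\varphi(S)$ consists of the kept items of $T\setminus S$. So averaging \eqref{eq:IC} gives $r'(T)-r'(S)\le\sum_{i\in T\setminus S}\rho_id_iw_i'(S)$. Finally, item $i$ contributes $(1-p_i')a_i'\,\E_{S\sim p}[w_i(S)\mid i\notin S]$ to the new objective, which is at most its old contribution.

(b) Given solutions $(r,w)$ and $(r',w')$, use $r+r'$ and $(s_iw_i+s_i'w_i')/(s_i+s_i')$.

(c) Let $\theta=\E\,d(S)-\sigma\sqrt{2\ln k}$. Take $r(S)=\min\{d(S),\theta\}$ and $w_i(S)=\one\{d(S)<\theta\}$, which satisfy \eqref{eq:IC} for all pairs. The expected utility is at most $\sigma\sqrt{2\ln k}+\sigma$. Chernoff's method, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\Pr[d(S)<\theta]\le1/k$.

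(d) Substitute $z_i=d_iw_i$. The constraints become jointly linear in $(r,z,d)$ and do not involve $\alpha$. The objective is linear in $(r,z,d)$ for fixed $\alpha$, and affine in $\alpha$.
\end{proof}

\begin{corollary}\label{cor:stable}
If the sizes of item $i$ in $I$ and $I'$ agree within a factor $1+\eta_i$ for each $i$, then $|\Delta_k(I)-\Delta_k(I')|\le\max\{\Delta(\eta I),\Delta(\eta I')\}$ for every $k$.
\end{corollary}

\begin{proof}
$\Delta_k(I')\le\Delta_k((1+\eta)I)\le\Delta_k(I)+\Delta(\eta I)$, and symmetrically.
\end{proof}

\subsection{Instances with Few Distinct Items}

\begin{lemma}\label{lem:few}
Partition the items into classes of identical items, and let $D(S)=\sum_c\big|\,|S\cap c|-p(c)\big|$, where $c$ ranges over the classes. Then
\[\Delta-\Delta_k\le W\cdot\Pr[D>k/2-1].\]
Moreover, $\Pr[D>\E D+x]\le\exp(2\gamma^2\sum_ip_i-\gamma x)$ for all $\gamma\in(0,1]$.
\end{lemma}

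\begin{proof}
Average an optimal $k$-local solution over the permutations that preserve the classes. Then $r(S)$ depends only on the counts $|S\cap c|$, and $w_i(S)$ is constant on each $c\setminus S$. Call $S$ \emph{typical} if $D(S)\le k/2$. Given typical $S$ and $T$, choose $T'$ with the same counts as $T$ such that $T'\cap c$ and $S\cap c$ are nested for each $c$. Then $|T'\setminus S|\le k$, and in each class $T'\setminus S$ has no more elements than $T\setminus S$. So \eqref{eq:IC} for $(S,T')$ implies \eqref{eq:IC} for $(S,T)$.

Apply Lemma~\ref{lem:menu}(a) to the outcomes of the typical types. The revenue lost is at most $\sum_i\E[X_i\one\{D>k/2\}]$. Resampling item $i$ changes $D$ by at most $1$, so this is at most $W\Pr[D>k/2-1]$.

For the tail bound, let $N=|S\cap c|$, let $N'$ be an independent copy, and put $F=|N-p(c)|$ and $F'=|N'-p(c)|$. By Jensen's inequality and symmetry,
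\[\E e^{\gamma(F-\E F)}\le\E\cosh\gamma(F-F')\le\E\cosh\gamma(N-N')=\prod_{i\in c}\big(1+2p_i(1-p_i)(\cosh\gamma-1)\big)\le e^{2\gamma^2p(c)}.\]
Multiply over the classes and use Markov's inequality.
\end{proof}

\section{Merging Similar Items}\label{sec:merge}

This section is purely geometric. A set of pairs $(x,V)\in\R^2\times\R^2$ is \emph{monotone} if $(V-V')\cdot(x-x')\ge0$ for any two of its members.

\subsection{The Variation of a Monotone Field}

We use the following case of the Debrunner--Flor theorem~\cite{DF}. If $K$ is nonempty, compact and convex, and $G\subseteq\R^2\times K$ is monotone, then for every $x\in\R^2$ there is $V\in K$ such that $G\cup\{(x,V)\}$ is monotone. The next lemma is a discrete form of the fact that monotone maps have bounded variation. It is proved, as in~\cite{AA}, through Minty's map $(x,V)\mapsto x+V$.

\begin{lemma}\label{lem:BV}
Let $(x_i,V_i)$ be monotone, with all $x_i$ in a square of side $b$ and all $|V_i|\le\Lambda$. Cut the square into cells of side $\rho$, and choose at most two pairs of points in each cell. Then $\sum\rho\,|V_i-V_j|=O(\Lambda b)$, where the sum is over the chosen pairs.
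\end{lemma}

\begin{proof}
Rescale so that $b=\Lambda=1$. Let $K$ be the unit disk, and extend the given set to a maximal monotone subset $G$ of $\R^2\times K$. By maximality $G$ is closed and has convex fibers, and by the theorem above the fibers are nonempty. For members of $G$ we have
\begin{equation}\label{eq:minty}
|(x+V)-(x'+V')|^2\ge|x-x'|^2+|V-V'|^2.
\end{equation}
The part of $G$ above the segment $[x_i,x_j]$ is compact with nonempty connected fibers, so it is connected. Its image $\Gamma_{ij}$ under Minty's map is connected and, by \eqref{eq:minty}, has diameter at least $|V_i-V_j|$. Hence the $\rho$-neighborhood of $\Gamma_{ij}$ has area at least $\rho|V_i-V_j|$. By \eqref{eq:minty} again, two of these neighborhoods can meet only if their segments are within distance $2\rho$. So every point lies in $O(1)$ of them, and they all lie in a disk of radius $O(1)$.
\end{proof}

\subsection{From Maximum to Average}

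Lemma~\ref{lem:BV} involves the largest $|V_i|$, whereas we will only control the average. We therefore pair only points that are surrounded by many others. The pairs must be chosen without knowing $V$.

\begin{lemma}\label{lem:pair}
For every $\epsilon\in(0,1)$ there is $C$ with the following property. Among any $M\ge C$ points $P_i\in[1,2)^2$, repetitions allowed, one can choose disjoint pairs covering at least $M/8$ points so that
\[\sum_{\text{pairs}}|V_i-V_j|\,|P_i-P_j|\le CM^{\epsilon-1}\log M\,\sum_i|V_i|\]
for every monotone family $(x_i,V_i)$ in which $x_i=P_i$ for unpaired $i$, and $x_i,x_j\in[P_i,P_j]$ for each pair.
\end{lemma}

\begin{proof}
Let $\theta$ be a small power of $2$ depending on $\epsilon$. Implied constants may depend on $\theta$, except where $\theta$ appears explicitly. While at least $M/2$ points remain, choose a half-open dyadic square $Q$ of side $b\ge M^{\epsilon-1}$ that maximizes $m/b^{1+\epsilon}$, where $m$ is the number of remaining points in $Q$. Comparison with the whole square gives $m\ge Mb^{1+\epsilon}/2$. Hence
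\begin{equation}\label{eq:mass}
m\ge M^{\epsilon^2}/2\qquad\text{and}\qquad b\le2M^{\epsilon-1}m.
\end{equation}
Let $\Sigma$ be the sum of $|V_i|$ over these $m$ points. We will pair at least $m/4$ of them at cost $O(M^{\epsilon-1}\log M)\,\Sigma$, and then remove all $m$. This proves the lemma.

If $\theta b<M^{\epsilon-1}$, pair the points arbitrarily. The cost is at most $2b\Sigma$, which suffices.

Otherwise cut $Q$ into cells of side $\theta b$. By maximality, each holds at most $\theta^{1+\epsilon}m$ points. Call a cell \emph{heavy} if it holds at least $\theta^3m$ points. The other cells hold at most $\theta m$ in total. Let $K$ be the closed convex hull of the heavy cells, and call a heavy cell \emph{inner} if its distance from $\partial K$ is at least $4\theta b$. Since $\partial K$ has length at most $4b$, only $O(1/\theta)$ heavy cells are not inner, and these hold $O(\theta^\epsilon)m$ points. For small $\theta$ the inner cells therefore hold at least $m/2$ points.

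Within each inner cell, pair points through the dyadic subdivisions from fine to coarse, starting from the largest side that is at most $1/M$. In each subcell, pair the available points until at most one is left. After the first level, each subcell forms at most two new pairs. At most $\theta^{-2}$ points of inner cells stay unpaired, so by \eqref{eq:mass} at least $m/4$ points are paired when $C$ is large. Every $x_i$ lies in the same cell as $P_i$.

Let $x_i$ lie in an inner cell with $V_i\ne0$, and put $e=V_i/|V_i|$. Since $x_i+4\theta be\in K$, some heavy cell has $(x_j-x_i)\cdot e\ge2\theta b$ for all its points. For these points monotonicity gives
\[2b\,|V_j|\ge V_j\cdot(x_j-x_i)\ge V_i\cdot(x_j-x_i)\ge2\theta b\,|V_i|.\]
Summing over that cell yields $|V_i|\le\Lambda:=\theta^{-4}\Sigma/m$.

The first level of pairs costs at most $2\Sigma/M$. By Lemma~\ref{lem:BV} and \eqref{eq:mass}, each of the other $O(\log M)$ levels costs $O(\Lambda b)=O(M^{\epsilon-1})\Sigma$.
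\end{proof}

\subsection{Putting It Together}

\begin{lemma}\label{lem:merge}
Let $\epsilon\in(0,1)$ and $R\ge1$, and let $P=(P_1,\dots,P_m)$ be colored points $P_i=(s_i,t_i)\in[1,2)^2$. There is a configuration $P'$ in the same square, in which each color occupies $O_\epsilon(R\log2m)$ locations, such that
\[|f(P)-f(P')|=O_\epsilon(LR^{\epsilon-1}\log^32m)\]
simultaneously for all $f:([1,2]^2)^m\to\R$ that are convex in $s$, concave in $t$, invariant under color-preserving permutations, and $L$-Lipschitz for the norm $\max_i|P_i|$.
\end{lemma}

\begin{proof}
We maintain clusters of coincident points of one color, starting from singletons. For $h=0,1,\dots$ in turn, repeat the following round as long as possible. For every color with more than $\max\{R,C\}$ clusters of size $2^h$, apply Lemma~\ref{lem:pair} to the locations of those clusters. Then move all paired clusters simultaneously, at constant speed, to the midpoints of their pairs, and merge them. Each $h$ needs $O(\log2m)$ rounds. The final configuration has the required number of locations and does not depend on $f$.

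We may assume that $f$ is smooth. Indeed, $\E f((1-\delta)P+\delta U)$, where the $U_i$ are i.i.d.\ with a smooth density supported in the square, satisfies the hypotheses and tends to $f$ as $\delta\to0$. Since $f$ is convex--concave, the field $F=(\nabla_sf,-\nabla_tf)$ satisfies $(F(x)-F(y))\cdot(x-y)\ge0$ for all $x,y$~\cite{Rock}. The Lipschitz bound gives $\sum_i|F_i|\le L$.

Consider the configuration $x$ at some moment of a round. For a cluster $A$ located at $x_A$, put $V_A=\sum_{i\in A}F_i(x)$. Let $\sigma$ exchange two clusters $A,B$ of the same size and color. Then $F(\sigma x)=\sigma F(x)$, so
\[0\le(F(x)-F(\sigma x))\cdot(x-\sigma x)=2(V_A-V_B)\cdot(x_A-x_B).\]
Thus Lemma~\ref{lem:pair} applies in each color. If $P_A$ denotes the location of $A$ at the start of the round, the derivative of $f$ along the motion has absolute value at most
\[\sum_{\text{pairs}}|V_A-V_B|\,|P_A-P_B|\le CR^{\epsilon-1}\log(2m)\sum_i|F_i|\le CLR^{\epsilon-1}\log2m.\]
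Sum over the $O(\log^22m)$ rounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: The Rate of Convergence}\label{sec:proof}

\subsection{The Upper Bounds}

Normalize $W=1$ and put $\ell=\ln k$. We may assume that $k$ is large, since $\Rev_k\le W\le2\Rev$. In case~(a), assume $\epsilon<1/3$ and set $\gamma=k^{\epsilon-1}$. In case~(b), set $\gamma=C_0\ell/k$ for a large constant $C_0$. We modify the instance in four steps and track the \emph{gap} $\Delta-\Delta_k$. The welfare stays $O(1)$ throughout.

\paragraph{Step 1: split the rare items (case (a) only).}
Call item $i$ rare if $p_i<1/k$. The losses are continuous in $p$, so we may assume that $1-p_i=(1-\pi)^{m_i}$ for every rare $i$, with a common $\pi$ and positive integers $m_i$. Replace each rare item by $m_i$ copies with parameters $(a_i/m_i,d_i,\pi)$, and call the result $I'$. Given that some copy is high, the expected number of high copies is $\kappa_i=m_i\pi/p_i\in[1,1+2/k]$.

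A $k$-local solution for $I$ gives one for $I'$. Declare $i$ high when one of its copies is, withhold each copy with probability $w_i$ when all are low, and withhold none otherwise. Only the utility term changes, so $\Delta_k(I')\le\Delta_k(I)+\sum_i(\kappa_i-1)p_id_i\le\Delta_k(I)+2/k$.

Conversely, take a solution for $I'$ satisfying all constraints. Replace each high rare item by a random set of high copies, conditioned to be nonempty, and average $r$ over this choice. Let $w_i$ be the expected average of $w$ over the copies of $i$. This is a solution, with no greater loss, for the instance obtained from $I$ by raising $d_i$ to $\kappa_id_i$. By Lemma~\ref{lem:compare}(a), $\Delta(I)\le\Delta(I')$. So the gap of $I$ exceeds that of $I'$ by at most $2/k$.

Call the copies \emph{plain} items. In case (b), call every item plain. All plain items have the same probability.

\paragraph{Step 2: discard negligible items.}
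By Lemma~\ref{lem:compare}(a,b), deleting a set $B$ of items lowers the gap by at most $\Delta(B)$. Delete the items with $d_i<\gamma^2$, which costs $O(\gamma\sqrt\ell)$ by Lemma~\ref{lem:compare}(c). Also delete those with $\min\{(1-p_i)a_i,\,p_id_i\}\le(a_i+p_id_i)/k$, for which separate sale loses $O(1/k)$ in total. The remaining items satisfy $1-p_i>1/k$ and $1/k<a_i/(p_id_i)<k$.

\paragraph{Step 3: round.}
For $0\le j\le\log_2(1/\gamma)$, let \emph{band $j$} consist of the items with $2^j\gamma^2\le d_i<2^{j+1}\gamma^2$, and put $\eta_j=2^{-j/2}$. Items in no band have $d_i>\gamma$ and are left alone. For a plain item of band $j$, round $a_i$ and $d_i$ down to powers of $1+\eta_j$. For any other item of the band, round only the odds $p_i/(1-p_i)$ in this way. Each size changes by a factor of at most $1+\eta_j$, and $\eta_j^2d_i\le2\gamma^2$. By Corollary~\ref{cor:stable} and Lemma~\ref{lem:compare}(c), both $\Delta$ and $\Delta_k$ change by $O(\gamma\sqrt\ell)$. The plain items of band $j$ now form $O(\ell/\eta_j^2)$ classes of identical items.

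\paragraph{Step 4: merge (case (a) only).}
Treat the bands one at a time. Band $j$ has $O(k^3)$ items that are not plain, because each has $p_id_i=\Omega(k^{-3})$. Each of them has $\alpha_i=a_i/d_i\in[k^{-2},k]$. Color such an item by its probability and by $h_i=\lfloor\log_2\alpha_i\rfloor$, which gives $O(\ell^2/\eta_j)$ colors. Represent it by the point
\[P_i=\big(d_i/(2^j\gamma^2),\ \alpha_i/2^{h_i}\big)\in[1,2)^2.\]
As functions of these points, $\Delta$ and $\Delta_k$ are invariant under color-preserving permutations, and they are convex--concave by Lemma~\ref{lem:compare}(d). Moving each point by at most $\delta$ changes the sizes by a factor of at most $1+4\delta$. By Corollary~\ref{cor:stable} and Lemma~\ref{lem:compare}(c), both functions are therefore Lipschitz with $L=O(\gamma\sqrt\ell/\eta_j)$.

Apply Lemma~\ref{lem:merge} with $R=1/\eta_j\le k$. Both losses change by $O_\epsilon(\gamma k^\epsilon\ell^{7/2})$, and the band is left with $O_\epsilon(\ell^3/\eta_j^2)$ classes.

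\paragraph{The final instance.}
Band $j$ now has at most $A2^j$ classes, where $A=O_\epsilon(\ell^3)$ in case~(a) and $A=O(\ell)$ in case~(b). Let $d_c$ be the common value of $d_i$ in class $c$. Summing over the classes in all bands,
\[\sum_c\sqrt{p(c)}\le\Big(\sum_cp(c)\,d_c\Big)^{1/2}\Big(\sum_c1/d_c\Big)^{1/2}=O(\sqrt{A\ell}/\gamma).\]
Make each item outside the bands a class of its own. Such items contribute at most $2\sum_{d_i>\gamma}p_i=O(1/\gamma)$ to $\E D$. Hence $\E D=O(\sqrt{A\ell}/\gamma)\le k/8$ by the choice of $\gamma$. Also $\sum_ip_i=O(\gamma^{-2})$. By Lemma~\ref{lem:few}, the gap of the final instance is $O(e^{-\gamma k/4})=O(1/k)$.

The original gap is therefore $O(\ell^{3/2}/k)$ in case (b), and $O_\epsilon(k^{2\epsilon-1}\ell^{9/2})=O_\epsilon(k^{3\epsilon-1})$ in case (a). Renaming $\epsilon$ completes both proofs.\qed

\subsection{The Lower Bound}

Let $m$ be even, $n=m^2$, and $s\sim\mathrm{Bin}(n,1/2)$. By the central limit theorem there are $c_0>0$ and $m_0$ such that $\Pr[s\ge n/2+40m]\ge c_0$ for $m\ge m_0$. Take the least even $m\ge\max\{k,m_0\}$ and put $\alpha=2c_0/m$. There are $n$ ordinary items, uniform on $\{\alpha,\alpha+1\}$, and a special item $0$, uniform on $\{3m,6m\}$.

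Write a type as $(S,b)$, where $S$ is the set of high ordinary items, $s=|S|$, and $b=1$ if item $0$ is high. High items may be assumed to be allocated. Substituting the constraint $3m\,q_0(S,0)\le u(S,1)-u(S,0)$ shows that the revenue is at most $(1+\alpha)n/2+3m+G$, where
\[G=\E_S\Big[\frac\alpha2\sum_{i\notin S,\ i\ge1}\big(q_i(S,0)+q_i(S,1)\big)-u(S,0)\Big].\]
Equality holds when these constraints are tight.

\paragraph{A $k$-local mechanism.}
Let $h(s)=\min\{3m,(s-n/2+m)^+\}$. Set $u(S,0)=0$, $u(S,1)=h(s)$ and $q_0(S,0)=h(s)/3m$. Allocate the low ordinary items exactly when $b=1$ and $|s-n/2|\le m$.

Let $|T\setminus S|\le k$. By reporting $(S,0)$, type $(T,b)$ gets $b\,h(s)-|S\setminus T|\le b\,h(|T|)$. The function $h$ has slope $1$ on $[n/2-m,n/2+2m]$, and $k\le m$. So by reporting $(S,1)$ she gets at most
\[h(|S\cup T|)-|S\setminus T|-3m(1-b)\le b\,h(|T|).\]
The mechanism is thus $k$-local. By symmetry and Chebyshev's inequality it has
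\[G=\frac{\alpha n}4\Pr\big[|s-n/2|\le m\big]\ge\frac{3\alpha n}{16}.\]

\paragraph{Truthful mechanisms.}
By averaging, an optimal truthful mechanism may be taken symmetric in the ordinary items, so we write $u(s,b)$ and $q(s,b)$. Suppose that $G>0$. Then $\E\,u(s,0)\le\alpha n/2$. Let $s^*=n/2+40m$. Since $u$ is monotone, $u(s^*,0)\le\alpha n/(2c_0)=m$, and so $u(s^*,1)\le4m$.

Truthfulness gives $(s^*-s)\,q(s,b)\le u(s^*,b)$ for $s\le s^*$. Hence $q(s,b)\le1/5$ for $s\le n/2+20m$. By Chebyshev's inequality, $G\le\alpha n(1/10+1/1600)<\alpha n/8$.

Therefore $\Rev_k-\Rev\ge\alpha n/16=c_0m/8$. Since $\Rev\le W=O(m^2)$ and $m=O(k)$, part (c) follows.\qed

\section{Beyond Two-Point Values}\label{sec:beyond}

We now prove Theorem~\ref{thm:general}. We split the items into at most $k$ groups and let the bidder control one coordinate per group of a simulated type. The grouping and the simulation follow~\cite{LSX}, with one necessary change. Their simulated type is close to the true one in $\ell_1$, which suffices for a truthful menu by Lemma~\ref{lem:menu}(b). A $k$-local mechanism has no such continuity and is not even defined off the support. Our simulated type therefore stays on the support and is close in total variation.

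Normalize $\Rev=1$, let $\epsilon<1/2$, and fix a $k$-local mechanism. We show that $\E\,\tau\le1+O(\epsilon)$ when $k$ is large enough in terms of $\epsilon$.

\subsection{Very High Values}

Separate sale gives $\sum_i\Pr[X_i\ge z]\le1/z$ for all $z>0$. So $A_H=\sum_i\min\{X_i,H\}$ has variance at most $2H$. The grand bundle at price $\E A_1-2$ sells with probability at least $1/2$, so $\E A_1\le4$. Hence, for $H\ge1$, we have $\E A_H\le4+\ln H$ and $\E A_H^2\le18H$.

For cutoffs $H\ge1$ and $P\ge0$, let $\rho_i=\max_{z>H}z\Pr[X_i\ge z]$, so that $\sum_i\rho_i\le1$. Let $\hat q_i(x)$ be the largest $q_i(y)$ over types $y$ with $\tau(y)\le P$ that differ from $x$ in at most $k-1$ coordinates other than $i$. Set it to $0$ if there is no such type. It does not depend on $x_i$.

\begin{lemma}\label{lem:tail}
$\E[\tau^+;\ \max_iX_i>H]\le\sum_i\rho_i(1-\E\,\hat q_i)+(P+4+\ln H)/H$.
\end{lemma}

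\begin{proof}
Let $g_i(x)=x_iq_i(x)-u(x)$, so that $\tau(x)\le g_i(x)+\sum_{j\ne i}x_j$. Taking $i$ to be a largest coordinate shows that, when $\max_ix_i>H$,
\[\tau^+\le P+\sum_i(g_i-P)^+\one\{x_i>H\}+\sum_jx_j\one\{\exists\,i\ne j:\ x_i\ge\max(x_j,H)\}.\]
The first term contributes at most $P/H$. By independence, the last contributes at most $\sum_j\E[X_j/\max(X_j,H)]=\E A_H/H$.

For the middle term fix $i$ and $x_{-i}$. Let $z_1<z_2<\dots$ be the values of $x_i$ above $H$ at which $g_i>P$, and let $(q^j,g^j)$ be the value of $(q_i,g_i)$ at $z_j$. Put $(q^0,g^0)=(\hat q_i,P)$. The local constraints and $u\ge0$ give $g^j-g^{j-1}\le z_j(q^j-q^{j-1})$. We have $q^1\ge q^0$ because $g^1>P$, and $q^1\le q^2\le\dots$ by the one-coordinate constraints. So the conditional expectation of the $i$-th summand is at most $\sum_j(q^j-q^{j-1})z_j\Pr[X_i\ge z_j]\le\rho_i(1-\hat q_i)$.
\end{proof}

Taking $H=1$ and $P=0$ gives $\E\,\tau^+\le5+\E A_1\le9$. So some $P=\epsilon^{-4^j}$ with $0\le j\le9/\epsilon$ has $\E[\tau;\ P<\tau\le P^4]\le\epsilon$. Fix this $P$ and let $H=P^2$. Types with all values at most $H$ and $\tau>H^2$ contribute at most $\E A_H^2/H^2\le18/H$. Let $Y$ be $X$ conditioned on $\max_iX_i\le H$. It is a product distribution within total variation $1/H$ of $X$. Thus
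\begin{equation}\label{eq:target}
\E\,\tau\le R_1+R_2+O(\epsilon),\qquad R_1=\E[\tau(Y);\ 0\le\tau(Y)\le P],\quad R_2=\sum_i\rho_i\big(1-\E\,\hat q_i(Y)\big).
\end{equation}

\subsection{Groups and the Simulated Type}

Let $\delta=\epsilon^2$. For a threshold $T\in(0,1]$, put $\Omega=20H/T$ and $\beta=\delta/\Omega^2$, and cut $(T,H]$ into $L=\lceil H/(\delta T)\rceil$ equal intervals. Partition the probability simplex of $\R^{L+3}$ into $J$ parts of $\ell_1$-diameter at most $\beta$. Set $K=\lceil\Omega/\beta\rceil+J$ and $t=\beta^4/K^3<T$.

We have $\sum_i\E[Y_i;\ Y_i\le1]\le8$. Iterating $T\mapsto t$ from $T=1$ at most $8/\delta$ times therefore finds a threshold with
\begin{equation}\label{eq:gap}
\sum_i\E[Y_i;\ t<Y_i\le T]\le\delta.
\end{equation}
Fix it. The resulting $K$ is bounded in terms of $\epsilon$ alone, and we take $k$ to be at least this bound.

Let $\nu_{il}$ be the probability that $Y_i$ lies in the $l$-th interval, and let $\nu_i=\sum_l\nu_{il}$. If $\nu_i\le1/2$, a \emph{low draw} $c_i$ is a sample of $Y_i$ conditioned on $Y_i\le T$, and $\mu_i=\E[c_i;\ c_i\le t]$. Otherwise put $\mu_i=0$. Then $\sum_i\mu_i\le16$ and $\sum_i\nu_i\le2/T$. Give item $i$ the profile $f_i=(1/n,\mu_i,\rho_i,\nu_{i1},\dots,\nu_{iL})$ and the weight $\omega_i=\|f_i\|_1$. The total weight is at most $\Omega$.

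Call $i$ \emph{large} if $\omega_i>\beta$. Sort the other items by the part that contains $f_i/\omega_i$. Cut each part into \emph{groups} of weight at most $2\beta$, all but one of weight at least $\beta$. There are at most $K$ groups and large items together. In a group $G$, put $\pi_i=\omega_i/\omega(G)$. Then
\begin{equation}\label{eq:hom}
\sum_{i\in G}\|f_i-\pi_if(G)\|_1\le\beta\omega(G),\qquad\nu(G)\le\omega(G)\le2\beta.
\end{equation}
Define the density $\theta_i(c)=c\,\one\{c\le t\}/\mu_i$ if $\mu_i\ge\beta\omega_i$ and $\omega(G)\ge\beta/K$. Otherwise call $i$ \emph{untilted} and put $\theta_i=1$. The untilted items have total $\mu$ at most $2\beta\Omega$. Under independent low draws, $D_G=\sum_{i\in G}\pi_i\theta_i(c_i)$ has mean $1$ and variance at most $tK/\beta^2$, so $\E|D_G-1|\le\beta/K$.

The seller draws a public \emph{seed}. In each group it consists of a \emph{pointer} $i(G)\sim\pi$ and low draws $c_j$ for the other members. For the analysis, define a simulated type $Z$ from the seed and an independent true type $Y$:
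\begin{itemize}
\item $Z_i=Y_i$ for large items, and $Z_j=c_j$ for the non-pointers of each group.
\item If exactly one value of $Y$ in $G$ exceeds $T$, this value lies in interval $l$, and $\nu_{i(G)l}>0$, then $Z_{i(G)}$ is a fresh sample of $Y_{i(G)}$ conditioned on interval $l$.
\item Otherwise $Z_{i(G)}$ is a low draw reweighted by $\theta_{i(G)}$.
\end{itemize}
The simulation \emph{fails} if the last case is used in a group where $Y$ has a value above $T$. By \eqref{eq:hom}, this has probability at most $\sum_G(\nu(G)^2+\beta\omega(G))\le3\beta\Omega$.

\begin{lemma}\label{lem:TV}
The laws of $Z$ and $Y$ are within total variation $6\beta\Omega$. The law of the block $Z_G$ is within $3\beta$ of the law $\Lambda_0$ of independent low draws on $G$.
\end{lemma}

\begin{proof}
Let $\Lambda_{il}$ be $\Lambda_0$ with coordinate $i$ drawn from interval $l$ instead, and let $\Lambda=(1-\nu(G))\Lambda_0+\sum_{i,l}\nu_{il}\Lambda_{il}$. The laws of $Y_G$ and $Z_G$ dominate, respectively, the measures
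\[(1-\nu(G))\Big(\Lambda_0+\sum_{i,l}\nu_{il}\Lambda_{il}\Big)\qquad\text{and}\qquad(1-\nu(G))\Big(D_G\Lambda_0+\sum_{i,l:\ \nu_{il}>0}\pi_i\Big(\sum_{j\in G}\nu_{jl}\Big)\Lambda_{il}\Big).\]
The second claim follows. By \eqref{eq:hom}, the two laws are within $\nu(G)^2$ and $\beta/K+\beta\omega(G)+\nu(G)^2$ of $\Lambda$. The blocks are independent, so summing over the groups gives the first claim.
\end{proof}

\subsection{The Truthful Mechanism}

From now on, also regard each large item as a group that is its own pointer and has $\mu(G)=0$. Given the seed, consider the types $x$ that agree with the draws $c_j$ on all non-pointers. Any two of them differ in at most $K\le k$ coordinates. For each such $x$ with $\tau(x)\le P$, create an option that allocates the whole of each group $G$ with probability $q_{i(G)}(x)$, at the price
\[\phi(x)=\tau(x)-\sum_{j\text{ non-pointer}}q_j(x)c_j+\sum_G\mu(G)\,q_{i(G)}(x)\le P+16.\]
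A bidder who values each group $G$ at $y_G=\mu(G)+Z_{i(G)}$ gets utility $Z\cdot q(x)-\tau(x)$ from this option. So if $\tau(Z)\le P$, she is a customer at price $\phi(Z)$. The seller runs the mechanism of Lemma~\ref{lem:menu}(b) for this menu, with the groups as goods. We need three estimates.

\paragraph{The true group values are close to $y$.}
For a large item, $y_G=Y(G)$. For any other group, unless the simulation fails, $|y_G-Y(G)|$ is at most
\[\delta T\,\one\{\max_{i\in G}Y_i>T\}+Z_{i(G)}\one\{Z_{i(G)}\le T\}+\Big|\mu(G)-\sum_{i\in G}Y_i\one\{Y_i\le T\}\Big|.\]
Sum over the groups and take expectations. The first terms give at most $2\delta$. By \eqref{eq:gap}, the second give at most $Kt+2\delta$. The variable $\sum_{i\in G}Y_i\one\{Y_i\le t\}$ has mean within $\beta\mu(G)$ of $\mu(G)$ and variance at most $t\mu(G)$. So the third terms give at most $\delta+16\beta+4\sqrt{tK}$. The total is $O(\delta)$.

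\paragraph{The surcharge pays for the refund.}
Put $\bar q_j=q_j\one\{0\le\tau\le P\}$. Fix a group $G$ that is not a large item, and let $h(x)=\sum_{j\in G}\bar q_j(x)\,x_j\one\{x_j\le t\}$. Let $Z'$ be $Z$ with block $G$ replaced by an independent sample of $\Lambda_0$, and let $G_0$ be the set of untilted items of $G$. With probability at least $1-2\beta$, independently of the seed, $Y$ has no value above $T$ in $G$. By \eqref{eq:hom},
\[\mu(G)\,\E\,\bar q_{i(G)}(Z)\ge(1-2\beta)\sum_{i\in G}\pi_i\mu(G)\,\E[\theta_i(Z_i')\bar q_i(Z')]\ge\E\,h(Z')-3\beta\omega(G)-\mu(G_0).\]
On the other hand, with sums over the non-pointers of $G$,
\[\sum_j\bar q_j(Z)c_j\le\min\{h(Z),\mu(G)\}+\Big(\sum_jc_j\one\{c_j\le t\}-\mu(G)\Big)^++\sum_jc_j\one\{c_j>t\}.\]
By Lemma~\ref{lem:TV}, the first term has expectation at most $\E\,h(Z')+3\beta\mu(G)$. The second has expectation at most $\sqrt{t\mu(G)}$. Over all groups, the third terms have total expectation at most $2\delta$. Summing, and using Lemma~\ref{lem:TV} with $P\le\Omega$, we get
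\[\E[\phi(Z);\ 0\le\tau(Z)\le P]\ge\E[\tau(Z);\ 0\le\tau(Z)\le P]-O(\delta)\ge R_1-O(\delta).\]
Failure costs at most $3\beta\Omega(P+16)=O(\delta)$. By Lemma~\ref{lem:menu}(b), the menu earns at least $(1-\epsilon)R_1-O(\delta/\epsilon)$ from $Y$. Prices are nonnegative, so it earns at least a fraction $1-1/H$ as much from $X$.

\paragraph{The leftovers earn $R_2$.}
Let $Q_G$ be the largest probability with which an option allocates $G$, or $0$ if there is no option. Separately from the menu, offer each $i\in G$ with probability $1-Q_G$, at $1-Q_G$ times the price that attains $\rho_i$. This is feasible, and by additivity it does not affect the choice from the menu. It earns $\sum_G\rho(G)(1-\E Q_G)$.

Since $K\le k$, we have $Q_G\le\hat q_{i(G)}(Z)$. Given $i(G)=i$, the law of $Z_{-i}$ is within $2\beta+6\beta\Omega$ of that of $Y_{-i}$. By \eqref{eq:hom}, these sales therefore earn at least $R_2-O(\delta)$.

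\medskip
Altogether, $1=\Rev\ge(1-\epsilon)(1-1/H)R_1+R_2-O(\epsilon)$. With \eqref{eq:target} this gives $\E\,\tau\le1+O(\epsilon)$, which proves Theorem~\ref{thm:general}.\qed

\section{Conclusion}

For one additive bidder with independent, finitely supported values, the constraints against lies about boundedly many items determine the optimal revenue to any fixed accuracy. For two-point values, the worst-case error at level $k$ is $k^{-1+o(1)}$.

For general supports our bounds are far apart. We know no lower bound better than $\Omega(1/k)$, and we have not proved any polynomial upper bound. It is also open whether the two-point rate is exactly $\Theta(1/k)$, and whether these results extend to several bidders.

\end{document}
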